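# On the Query Complexity of Chernoff Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernoff information is the best error exponent of a Bayesian test between two distributions. Computing it requires an optimization over the order of a Rényi divergence, and the standard method, used in the estimator of Aksoy and Jung, is bisection. We determine how far this step can be improved by deterministic algorithms that query the exact Rényi divergence and a fixed number of its derivatives. For locating the optimal order over all pairs of distributions, no algorithm saves even one query over bisection. For the Chernoff information itself, exponentially fewer queries suffice: if it is at most $c$, accuracy $\varepsilon$ takes $\Theta(\log c+\log\log\frac1\varepsilon)$ queries, with no bound on the likelihood ratio. Under a fixed bound on the log-likelihood ratio, we find the number of queries up to an additive constant. Finally, for fixed $c$ and a fixed number $R$ of rounds, $(\log\frac1\varepsilon)^{2/\lceil 2R/3\rceil+o(1)}$ queries are necessary and sufficient. Thus every third round leaves the exponent unchanged.

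## I. Introduction

Suppose that i.i.d. observations come from one of two distinct, mutually absolutely continuous distributions $P$ and $Q$, with densities $p$ and $q$. The Bayes error of deciding between them decays exponentially. Chernoff [2] identified the exponent as the **Chernoff information**

$$C(P,Q)=-\log\min_{0\le s\le1}F(s),\qquad F(s):=C_s(P,Q)=\int p^sq^{1-s}\,d\mu .$$

Knowing the **Chernoff functional** $F$ at $s\in(0,1)$ is the same as knowing the Rényi divergence $\frac1{s-1}\log F(s)$ of order $s$. The function $F$ is strictly convex with $F(0)=F(1)=1$. Its minimizer, the **mixing parameter** $s^*$, is the unique zero of $D_s:=F'(s)/F(s)$.

Aksoy and Jung [1] construct a consistent estimator of $D_s$ and bisect on its sign. They reach precision $\varepsilon$ in about $\log_2\frac1\varepsilon$ steps, each of which is a pass over the data. We ask how many evaluations, and how many passes, this optimization needs when the evaluations are exact.

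The answer depends on more than convexity. If $\nu$ is the law of $\log(p/q)$ under $Q$, then

$$F(s)=\int e^{s\ell}\,d\nu(\ell).\tag{1}$$

Conversely, every positive measure $\nu$ that is not concentrated at $0$ and satisfies $F(0)=F(1)=1$ comes from a pair. Indeed, take $q=1$ on $[0,1]$ and let $\log p$ be the quantile function of $\nu$. Our algorithms exploit the analyticity that (1) provides. Our lower bounds must produce different positive measures whose transforms agree exactly at every query.

## II. Related Work

### A. Bisection for Chernoff Information

The bisection is due to Nielsen [3], [4], who derived it from the geometry of the exponential arc between $P$ and $Q$. In [1] it is driven by the derivative of the $k$-nearest-neighbor estimator of Póczos and Schneider [5]. These searches take $O(\log\frac1\varepsilon)$ steps. We know of no earlier lower bound for this search problem, and of no better upper bound that is uniform in the likelihood ratio.

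### B. One-Dimensional Search

Fibonacci search is optimal for unimodal functions [6], and bisection is optimal for zeros of smooth functions [7]. For convex functions, even the minimum value requires $\Omega(\log\frac1\varepsilon)$ queries [8]. The hard instances for these classes are not of the form (1), and the last bound fails for Chernoff functionals. We do borrow from [8] the idea of an adversary that builds nested V-shaped functions.

The numbers $\theta_r$ in Theorem 6 are known as limiting local convergence orders of interpolatory line search [9]. Perturbing a function by the polynomial that vanishes at all queries is the classical way to bound such orders for root finding [10]. Ye [11] obtained $\log\log$ bounds for another function class by combining a logarithmic binary search with Newton's method. The derivative inequality behind Lemma 1(a) is Bach's form of self-concordance [12]. Our one-round lower bound uses an averaging argument of Newman [13]. Interpolation in the order was used for entropy estimation in [14].

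## III. Proposed Search

Fix an integer $r\ge1$. A **query** at $s\in[0,1]$ returns $F(s),F'(s),\dots,F^{(r-1)}(s)$. The case $r=1$ gives Rényi divergences only. The case $r=2$ gives the two quantities $C_s$ and $D_s$ estimated in [1]. Algorithms are deterministic, and computation between queries is free.

Our search has two stages. It first finds the best point of a grid that is uniform in $\log\frac s{1-s}$. It then refines that point by interpolation.

> **Algorithm 1.** Approximating $\min F$ within $e^{-T}$, for $T\ge2$
>
> 1. Set $H=1$. Take a grid of spacing $h=H/(1440T)$ in $\log\frac s{1-s}$ that just covers $[-2T,2T]$.
> 2. Find the grid point with the least value of $F$. If it is the first or last point, return that value.
> 3. Let $J_1=J_2=J_3$ be the interval between its two neighbors, and let $\sigma$ be the distance from $J_1$ to $\{0,1\}$. Set $u=H\sigma/(12T)$ and $\delta_1=\delta_2=\delta_3=1/30$.
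> 4. For $t=1,2,\dots$, query a new point of $J_t$. If $t\ge3$:
>    - let $\Pi$ be the Hermite interpolant of all answers obtained in Step 4;
>    - set $\delta_{t+1}=4e^{2H}(\delta_1\cdots\delta_t)^r/\delta_t$;
>    - let $\hat s$ minimize $|\Pi'|$ on $J_t$, and set $J_{t+1}=\{s\in J_t:|s-\hat s|\le u\delta_{t+1}/2\}$;
>    - if $\delta_{t+1}\le e^{-2T}$, return $\min_{J_t}\Pi$.

If $C(P,Q)\le c$, we take $T=c+\log(2/\varepsilon)$. The negative logarithm of the output is then within $\varepsilon$ of $C(P,Q)$.

## IV. Query Complexity

Let $\mathcal P$ be the class of all pairs as in Section I, and define

$$\mathcal B_L=\{(P,Q)\in\mathcal P:|\log(p/q)|\le L\},\qquad \mathcal C_c=\{(P,Q)\in\mathcal P:C(P,Q)\le c\}.$$

Then $\mathcal B_L\subset\mathcal C_L$, and each pair satisfying the assumptions of [1] lies in some $\mathcal B_L$.

For a class $\mathcal A$, let $N_s(\mathcal A,\varepsilon)$ be the least worst-case number of queries that determines $s^*$ within $\varepsilon$. Define $N_C(\mathcal A,\varepsilon)$ in the same way for $C(P,Q)$. We write $N_C^R$ when the queries must be submitted in $R$ batches, each depending only on the answers to earlier batches.

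**Remark 1.** All our lower bounds hold for pairs satisfying the assumptions of [1], with density bounds that depend on the pair. By Richter's theorem [15], the integrals of finitely many integrable functions against $\nu$ are matched by a positive measure on finitely many points of its support. Apply this to $F(0)$, $F(1)$, the answers, $F(s^*)$ and $F'(s^*)$. The resulting pair has piecewise constant positive densities on $[0,1]$.

We now state three lemmas, which are proved in Appendix A. The first says that, near $s^*$, the curvature of $F$ either varies slowly or is too small to matter. Consider the conditions

$$|F''(z)|\le me^{H}\quad\text{for complex } z \text{ with } |z-s^*|\le2u,\tag{2}$$

$$F''(s)\ge me^{-H}\quad\text{for real } s \text{ with } |s-s^*|\le2u.\tag{3}$$

**Lemma 1 (Local regularity).**

(a) *For a pair in $\mathcal B_L$, conditions (2) and (3) hold with $H=1$, $u=1/(2L)$ and some $0<m\le u^{-2}$.*

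(b) *For a pair in $\mathcal P$, let $1\le H\le T$, $0<\sigma\le\min(s^*,1-s^*)$ and $u=H\sigma/(12T)$. Then (2) holds for some $0<m\le u^{-2}$. Moreover, either (3) holds with this $m$, or $F-F(s^*)\le e^{-2T}$ on $[s^*-u,s^*+u]$.*

The other two lemmas let an adversary change $\nu$ without changing its earlier answers. Write

$$\mathcal Lf(s)=\int e^{s\ell}f(\ell)\,d\ell,\qquad \|f\|_s=\sup_\ell|f(\ell)|e^{s\ell}.$$

**Lemma 2 (Small perturbations).** *Let $K$ be a bounded interval, $z_1,\dots,z_n\in\mathbb R$ and $B=2(n+1)/|K|$. There are a probability density $\beta$ on $K$, symmetric about its midpoint, and a function $\psi$ supported in $K$, such that*

$$\mathcal L\psi(s)=\mathcal L\beta(s)\prod_{i=1}^n(s-z_i),\qquad \sup|\psi|\le B\prod_{i=1}^n(B+|z_i|).$$

**Lemma 3 (Hiding).** *Let $I$ be an open interval containing none of the real numbers $z_1,\dots,z_n$. Let $\phi$ be a bounded measurable function supported between two bounded intervals $K_-<K_+$. There are functions $\psi_\pm$ supported in $K_\pm$ such that $\mathcal L(\phi-\psi_--\psi_+)$ vanishes at $z_1,\dots,z_n$, with multiplicity, and*

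$$\|\psi_\pm\|_s\le\|\phi\|_s\prod_{i=1}^n\Big(1+\frac{2n}{|K_\pm|\,|s-z_i|}\Big)\qquad\text{for all }s\in I.$$

Complete proofs of the following theorems are in Appendix B (upper bounds) and Appendix C (lower bounds). In Theorems 4 and 5, the constants in $\asymp$ and the threshold $\varepsilon_0>0$ depend only on $r$.

### A. Locating the Mixing Parameter

**Theorem 4 (Optimality of the bisection).** *For $r\ge2$ and $0<\varepsilon<1/2$,*

$$N_s(\mathcal P,\varepsilon)=\Big\lceil\log_2\frac1{2\varepsilon}\Big\rceil .$$

*For $r\ge1$, $L\ge1$ and $\varepsilon\le\varepsilon_0$,*

$$N_s(\mathcal B_L,\varepsilon)\asymp\log\min\Big(L,\frac1\varepsilon\Big)+\log\log\frac1\varepsilon .$$

*Proof (Sketch).* The adversary keeps an interval free of queries. At each query it retains almost half of this interval and adds a component to $\nu$ that moves $s^*$ there. Lemma 3 cancels the effect on all earlier answers by a small relative change in the previous component. The $\log\log$ term comes from Theorem 6.

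### B. Computing the Chernoff Information

**Theorem 5.** *For $r\ge1$, $c\ge1$ and $\varepsilon\le\varepsilon_0$,*

$$N_C(\mathcal C_c,\varepsilon)\asymp N_C(\mathcal B_c,\varepsilon)\asymp\log c+\log\log\frac1\varepsilon .$$

Dropping the bound on the likelihood ratio therefore costs only a constant factor. When that bound is fixed, the complexity can be found more precisely.

**Theorem 6.** *Fix $r\ge1$ and $L\ge1$, and let $\theta_r=(r+\sqrt{r^2+4})/2$. As $\varepsilon\to0$, both $N_s(\mathcal B_L,\varepsilon)$ and $N_C(\mathcal B_L,\varepsilon)$ equal*

$$\frac{\log\log(1/\varepsilon)}{\log\theta_r}+O(1).$$

*Proof (Sketch).* In Algorithm 1 we eventually have $\delta_{t+1}=\delta_t^r\delta_{t-1}$, so $\log(1/\delta_t)$ grows like $\theta_r^t$. For the lower bound, the adversary tracks how far it can still move the minimizer and how far it can still move the minimum. Up to lower-order factors, one query can do no better than raise a suitable product of these two quantities to the power $\theta_r$.

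Here $\theta_1$ is the golden ratio and $\theta_2=1+\sqrt2$. Exact access to $D_s$ thus divides the number of queries by $\log\theta_2/\log\theta_1\approx1.83$.

### C. A Bounded Number of Rounds

One pass over the data can evaluate many orders $s$ at once, which motivates limiting the number of rounds.

**Theorem 7.** *Fix $r\ge1$, $c\ge1$ and $R\ge1$. As $\varepsilon\to0$,*

$$N_C^R(\mathcal C_c,\varepsilon)=\Big(\log\frac1\varepsilon\Big)^{2/\lceil2R/3\rceil+o(1)} .$$

*The upper bound holds up to a constant factor without the $o(1)$. So does the lower bound when $R=1$.*

| Rounds $R$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Exponent | 2 | 1 | 1 | 2/3 | 1/2 | 1/2 | 2/5 |

*Proof (Sketch).* Let $T\approx\log\frac1\varepsilon$, and allow $M$ queries per round. The grid of Algorithm 1 has about $T^2$ cells, and each search round divides the number of candidates by $M$. Interpolation can begin once about $M$ cells remain. Its first round gives about $M$ digits, however few cells were left, and each later round multiplies the number of digits by $M$. For $M=T^\alpha$, this takes $\lceil2/\alpha\rceil-1+\lceil1/\alpha\rceil$ rounds. The adversary forces both roundings by hiding first the scale of $s^*$, then its position within that scale, and then its remaining digits.

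**Remark 2 (Estimated answers).** For fixed $\varepsilon$, our searches can be run on estimates that are consistent at each fixed $s\in(0,1)$, such as those of [1] under its assumptions. They then succeed with probability tending to one (Appendix B-D). Conversely, a guarantee that relies only on consistency must hold for exact answers, so it is subject to our lower bounds.

## V. Conclusion

For deterministic algorithms with exact evaluations, the bisection of [1], [3] cannot be improved as a way of locating $s^*$ over all pairs. A bounded Chernoff information can nevertheless be computed with exponentially fewer evaluations, and we determined the exponent of the trade-off between evaluations and rounds.

Our results do not address sampling rates, numerical stability or randomized algorithms. The leading constants in Theorem 5 also remain open.

## Appendix A: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

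By (1), the function $g=F''=\int\ell^2e^{s\ell}d\nu$ is positive and log-convex, and $|g(z)|\le g(\operatorname{Re}z)$.

(a) We have $|g'|\le Lg$ on $\mathbb R$ and $g(s^*)\le L^2$. Take $m=g(s^*)$.

(b) The function $F$ is analytic with $|F|\le1$ on the strip $0<\operatorname{Re}z<1$. Cauchy's estimate gives $g\le8/\sigma^2$ within distance $\sigma/2$ of $s^*$. Put

$$m=\max\{g(s^*),\,8e^{-3T}/\sigma^2\},$$

so that $m\le8/\sigma^2\le u^{-2}$. Log-convexity between $s^*$ and $s^*\pm\sigma/2$ gives

$$g(s)\le m\,e^{6T|s-s^*|/\sigma}\qquad\text{for }|s-s^*|\le\sigma/2,$$

which implies (2). If $m=g(s^*)$, then (3) follows from $g(s)\,g(2s^*-s)\ge g(s^*)^2$. Otherwise $F-F(s^*)\le me^Hu^2/2\le e^{-2T}$ on $[s^*-u,s^*+u]$. ∎

### B. Proof of Lemma 2

Let $\partial_if=-f'-z_if$. For compactly supported Lipschitz $f$, integration by parts gives

$$\mathcal L(\partial_if)(s)=(s-z_i)\,\mathcal Lf(s).\tag{4}$$

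Let $\beta$ be the convolution of $n+1$ uniform densities of width $|K|/(n+1)$, translated onto $K$. Then $|\beta^{(j)}|\le B^{j+1}$ for $j\le n$. Take $\psi=\partial_1\cdots\partial_n\beta$. ∎

### C. Proof of Lemma 3

Define

$$V_if(\ell)=\begin{cases}\displaystyle\int_0^\infty f(\ell+v)e^{z_iv}\,dv&\text{if } z_i\text{ lies to the left of }I,\\[2mm]\displaystyle-\int_0^\infty f(\ell-v)e^{-z_iv}\,dv&\text{if } z_i\text{ lies to the right of }I.\end{cases}$$

These convolution operators commute. They satisfy $\partial_iV_if=f$ and $\|V_if\|_s\le\|f\|_s/|s-z_i|$ for $s\in I$.

Choose a cutoff $\zeta$ that equals $1$ between $K_-$ and $K_+$, vanishes beyond them, and satisfies $|\zeta^{(j)}|\le(2n/|K_\pm|)^j$ on $K_\pm$ for $j\le n$. On each side, a step function convolved with $n$ uniform densities of width $|K_\pm|/n$ has these properties. By the product rule,

$$\partial_1\cdots\partial_n\big(\zeta\,V_1\cdots V_n\phi\big)=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}\zeta^{(|S|)}\Big(\prod_{i\in S}V_i\Big)\phi .$$

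By (4), the transform of the left side vanishes at the $z_i$ with multiplicity. The term $S=\emptyset$ equals $\phi$. The other terms are supported in $K_-\cup K_+$, and we define $-\psi_\pm$ as the restriction of their sum to $K_\pm$. Summing the bounds on these terms gives the stated product. ∎

## Appendix B: Upper Bounds

### A. The Two Stages

On a grid of $M$ points, a best point of a strictly convex function can be found with $O(\log M)$ queries. It can also be found with $O(jM^{1/j})$ queries in $j$ rounds: query equally spaced candidates, keep the two blocks adjacent to the best one, and repeat.

Suppose that the best point in Step 2 is the first one, and let $a\le2e^{-2T}$ be the second. Then $s^*\le a$. Convexity and $F(1)=1$ give $F'(a)\le1/(1-a)$. The returned value is at most $F(a)$, so it is within $3e^{-2T}$ of $\min F$. The last point is symmetric.

Otherwise $s^*\in J_1$. Since $s(1-s)\le2\sigma$ on $J_1$, we have $|J_1|\le4h\sigma=u/30$. All of this holds for any $1\le H\le T$.

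For the second stage, rescale by $G(x)=F(s^*+ux)$, and put $\bar m=mu^2\le1$. By (2) and Cauchy's estimate,

$$|G^{(j)}(x)|\le(j-2)!\,\bar m e^H\qquad\text{for }j\ge2,\ |x|\le1 .$$

Let $\Pi$ interpolate $G$ at $n\ge3$ nodes $z_i$, counted with multiplicity, and let $\omega(x)=\prod_i(x-z_i)$. Suppose each node was placed in one of the nested intervals $J_1\supset\dots\supset J_t$, where $|J_i|\le u\delta_i$ and $1\ge\delta_1\ge\dots\ge\delta_t$. Let $\Delta$ be the product of the corresponding $\delta_i$ over all nodes, divided by $\delta_t$.

On the rescaled $J_t$ we have $|\omega|\le\Delta$ and $|\omega'|\le n\Delta$. The identity $G-\Pi=G[z_1,\dots,z_n,x]\,\omega(x)$ and its derivative then give

$$|G-\Pi|,\ |G'-\Pi'|\le\frac{n+1}{n(n-1)}\,\bar m e^H\Delta\le\tfrac23\,\bar m e^H\Delta .\tag{5}$$

Put $\delta_{t+1}=4e^{2H}\Delta$. If (3) holds and $s^*\in J_t$, the minimizer $\hat x$ of $|\Pi'|$ satisfies $|G'(\hat x)|\le\frac43\bar m e^H\Delta$. Hence $|\hat x|\le\delta_{t+1}/3$, and $s^*\in J_{t+1}$. If (3) fails, then $F-\min F\le e^{-2T}$ on $J_1$ by Lemma 1(b). In both cases,

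$$\Big|\min_{J_t}\Pi-\min F\Big|\le\delta_{t+1}+e^{-2T}.\tag{6}$$

### B. Theorems 4–6

In Algorithm 1 we have $\delta_4\le1/30$, because $4e^2<30$, and $\delta_{t+1}=\delta_t^r\delta_{t-1}$ for $t\ge4$. Since $\theta_r^2=r\theta_r+1$, it follows that $\log(1/\delta_t)\asymp\theta_r^t$. Step 4 therefore stops after $\log T/\log\theta_r+O(1)$ queries, with error below $e^{-T}$ by (6). The grid has $O(T^2)$ points, so Step 2 costs $O(\log T)$ queries. This proves the upper bound in Theorem 5.

On $\mathcal B_L$, use instead a uniform grid on $[0,1]$ with $\lceil120L\rceil$ cells, and take $u=1/(2L)$ and $T=L+\log(2/\varepsilon)$. Lemma 1(a) gives both (2) and (3). So both $s^*$ and $C$ are found within $\varepsilon$ after

$$O(1+\log L)+\frac{\log T}{\log\theta_r}$$

queries. This gives the upper bound in Theorem 6, and the second upper bound in Theorem 4 when $L\le1/\varepsilon$. When $L>1/\varepsilon$, it suffices to search a grid of mesh $\varepsilon$. Finally, for $r\ge2$, the midpoint after $N$ bisection steps has error at most $2^{-N-1}$.

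### C. Theorem 7

Only values of $F$ are used. For $R=1$, take a grid of spacing $1/10$ in $\log\frac s{1-s}$ that covers $[-2T,2T]$. Interpolate at $n=\lceil2T\rceil$ points in each of its $O(T)$ cells. A cell at distance $\sigma$ from $\{0,1\}$ has length at most $\sigma/4$, and $|F^{(n)}|/n!\le\sigma^{-n}$ on it. The interpolation error is thus at most $4^{-n}$. As in Appendix B-A, ignoring the orders outside the grid costs at most $3e^{-2T}$. So $O(T^2)$ queries suffice.

For $R\ge2$, put $\kappa=\lceil2R/3\rceil\ge2$ and $H=T^{2/\kappa}\le T$. The grid in Step 1 now has $O(T^2/H)=O(H^{\kappa-1})$ points. It can be searched in $\kappa-1$ rounds with $O(H)$ queries.

In each later round, query $n=\lceil4H\rceil+2$ points of $J_t$ and interpolate these alone, starting from $\delta_1=1/30$. Then

$$\delta_{t+1}=4e^{2H}\delta_t^{\,n-1}\le\delta_t^{2H}.$$

After $\lceil\kappa/2\rceil$ such rounds, $\delta_{t+1}\le e^{-2T}$, and (6) applies. The total number of rounds is $\lceil3\kappa/2\rceil-1\le R$. ∎

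### D. Remark 2

For fixed $\varepsilon$, the lengths of the intervals $J_t$ are bounded below. All queries can therefore be chosen from a fixed finite subset of $(0,1)$. On this set the estimates converge uniformly in probability.

With probability tending to one, every comparison of unequal values is decided correctly, and ties may be broken arbitrarily. The estimated interpolants converge as well, so (5) holds with $1$ in place of $\frac23$. This gives $|\hat x|\le\delta_{t+1}/2$ and (6), which is all that was needed.

## Appendix C: Lower Bounds

The **nodes** are $0$, $1$, and $r$ copies of every query point. The adversary holds a functional $F$ of the form (1). On receiving new queries, it adds a function vanishing at the *old* nodes, keeps $\nu$ positive, and answers with the result. Earlier answers and the normalization $F(0)=F(1)=1$ are thereby preserved. It suffices to end with two functionals that fit all the answers and whose targets differ by more than $2\varepsilon$.

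### A. Theorem 6

Write $\theta=\theta_r$. At step $t$, let $X\succeq Y$ mean $X\ge e^{-A(t+1)^2}Y$ for a constant $A=A(L,r)$.

Start from the probability density $f_0\propto e^{-\ell/2}$ on $[-L,L]$. By symmetry, $\mathcal Lf_0(1)=1$. After queries $y_1,\dots,y_t$, the adversary holds a density $f_t\ge2^{-t}f_0$ on $[-L,L]$. Let $x_t$ minimize $\mathcal Lf_t$, and put

$$\omega_t(s)=s(s-1)\prod_{i\le t}(s-y_i)^r,\qquad v_t=|\omega_t(x_t)|.$$

**Available moves.** Apply Lemma 2 with $K=[-L,L]$ to the nodes shifted by $-x_t$, with or without an extra node at $0$. Multiply the resulting function by $e^{-x_t\ell}$. This gives perturbations whose transforms have the forms

$$\omega_t(s)\,\mathcal L\beta(s-x_t)\qquad\text{and}\qquad(s-x_t)\,\omega_t(s)\,\mathcal L\beta(s-x_t),$$

where $\mathcal L\beta(0)=1$ and $(\mathcal L\beta)'(0)=0$. For some $a\succeq1$, adding either one with any coefficient in $[-a,a]$ keeps the density at least $2^{-t-1}f_0$.

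The first perturbation can lower the minimum by an amount $\succeq v_t$. Every functional in $\mathcal B_L$ has $F''\le L^2$ on $[0,1]$, and the minimizer depends continuously on the coefficient. So the minimizer can be moved to any point of an interval $J\ni x_t$ whose length $\delta_t$ satisfies

$$\delta_t\succeq|\omega_t'(x_t)|+|\omega_t(x_t)|.\tag{7}$$

**Answering a query $y$.** Let $d=\max_{s\in J}|s-y|\ge\delta_t/2$, and let $n$ count the nodes, including the new ones. The interval $J$ contains a node-free open interval of length $\delta_t/(n+1)$. Let $J'$ be its closed middle third.

For $x\in J'$, $x'\in J$ and every node $z$, we have $|x'-z|\le(3n+4)|x-z|$. Hence $|\omega_{t+1}|\succeq v_td^r$ on $J'$.

The function $\omega_{t+1}'/\omega_{t+1}=\sum_z(x-z)^{-1}$ has derivative at most $-d^{-2}$ on $J'$. Its modulus is therefore at least $|J'|/(2d^2)$ at one endpoint of $J'$. Move the minimizer to that endpoint and answer. By (7),

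$$v_{t+1}\succeq v_td^{\,r},\qquad\delta_{t+1}\succeq v_t\delta_td^{\,r-2}.$$

**The potential.** Let $b=1/(\theta-1)$ and $\Psi_t=\delta_tv_t^b$. We have $1+b=b\theta$ and $r-2+br=\theta-1>0$. Therefore

$$\Psi_{t+1}\succeq v_t^{b\theta}\,\delta_t\,d^{\,\theta-1}\succeq\Psi_t^\theta .$$

Since $\sum_t(t+1)^2\theta^{-t}<\infty$, this gives $\log(1/\Psi_N)=O(\theta^N)$. Both $\delta_N$ and $v_N$ are at most $1$, so both are at least $e^{-O(\theta^N)}$. After $N$ queries, $s^*$ and $C$ are thus each uncertain by at least $e^{-O(\theta^N)}$. ∎

### B. Theorems 4 and 5

Consider $N$ queries, let $n=rN+2$, and fix $\eta\in(0,1/2]$. Put

$$\rho_t=\frac12\Big(\frac{1-\eta}2\Big)^t,\qquad\Lambda_t=L\Big(\frac\eta{10}\Big)^t,\qquad H_t=\Lambda_t\rho_t .$$

Assume that, at every stage used,

$$H_t\ge100\,n/\eta^2.\tag{8}$$

Stage $t$ has a node-free interval $I_t=(s_t-\rho_t,s_t+\rho_t)$ and a component

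$$\phi_t(\ell)=e^{h_t-s_t\ell}\,\mathbf 1\{|\ell|\le\Lambda_t\},\qquad\mathcal L\phi_t(s)=2\Lambda_te^{h_t}\,\frac{\sinh(\Lambda_t(s-s_t))}{\Lambda_t(s-s_t)} .$$

Take $s_0=1/2$, choose $h_0$ so that $\mathcal L\phi_0(0)=\mathcal L\phi_0(1)=1$, and let $h_{t+1}=h_t+(1-\eta/2)H_t$. Starting from $f_0=\phi_0$, the adversary maintains a density $f_t$ on $[-L,L]$ such that

$$f_t\ge\phi_t,\qquad\mathcal Lf_t\le2\,\mathcal L\phi_t\ \text{ on }I_t.\tag{9}$$

**One step.** Given a query, set $s_{t+1}=s_t\pm\rho_{t+1}$, with the sign chosen so that $I_{t+1}$ does not contain it. Apply Lemma 3 to $\phi_{t+1}$ and the old nodes, with

$$K_\pm=\pm\big[(1-\tfrac\eta{10})\Lambda_t,\ \Lambda_t\big].$$

Bound $\psi_\pm$ at $s=s_t\pm(1-\frac\eta{10})\rho_t$. For $\ell\in K_\pm$,

$$\phi_t(\ell)e^{s\ell}\ge e^{h_t+(1-\eta/5)H_t},\qquad\|\phi_{t+1}\|_s\le e^{h_{t+1}+2\rho_t\Lambda_{t+1}}=e^{h_t+(1-3\eta/10)H_t}.$$

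Every old node is at distance at least $\eta\rho_t/10$ from $s$. By (8),

$$\frac{|\psi_\pm|}{\phi_t}\le e^{-\eta H_t/10}\Big(1+\frac{200n}{\eta^2H_t}\Big)^n\le e^{-20n}3^n\le\frac12 .$$

Set $f_{t+1}=f_t-\psi_--\psi_++\phi_{t+1}$. Then $0\le f_{t+1}-\phi_{t+1}\le\frac32f_t$. On $I_{t+1}$ we have $|s-s_t|\le(1-\eta)\rho_t$, so

$$\tfrac32\mathcal Lf_t\le3\,\mathcal L\phi_t\le6\Lambda_te^{h_{t+1}-\eta H_t/2}\le2\Lambda_{t+1}e^{h_{t+1}}\le\mathcal L\phi_{t+1}.$$

Thus (9) persists.

Since $\sinh(3)/3>2$, convexity and (9) place the minimizer of $\mathcal Lf_t$ within $3/\Lambda_t\le\eta\rho_t$ of $s_t$. The minimum lies between $2\Lambda_te^{h_t}$ and $4\Lambda_te^{h_t}$.

**The exact bound.** After the $N$ queries, take $k$ more steps with no new nodes, either all to the left or all to the right. The two resulting minimizers differ by at least

$$2\sum_{i=1}^k\rho_{N+i}-2\eta\rho_{N+k}.\tag{10}$$

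This tends to $2^{-N}$ as $\eta\to0$ and $k\to\infty$. For each $\eta$ and $k$, condition (8) holds once $L$ is large. Accuracy $\varepsilon<2^{-N-1}$ is therefore impossible on $\mathcal P$.

**Dependence on $L$.** Take $\eta=1/2$ and $k=1$. Then $H_t=80^{-t}L/2$, so for large $L$ condition (8) holds whenever $N\le\frac15\log L$. The separation (10) is at least $4^{-N-1}/2$. Moreover,

$$\frac{\min\mathcal Lf_{N+1}}{\min\mathcal Lf_N}\ge\frac{e^{3H_N/4}}{40}>e^2 .$$

Consequently, for $\varepsilon\le1$,

$$N_s(\mathcal B_L,\varepsilon)\ge\tfrac15\log\min(L,1/\varepsilon)-O(1),\qquad N_C(\mathcal B_L,\varepsilon)\ge\tfrac15\log L-O(1).$$

Combining these with Theorem 6 for $\mathcal B_1\subset\mathcal B_L\subset\mathcal C_L$ completes the proofs. ∎

### C. Theorem 7: One Round

In this subsection and the next, let $\tau=\frac1{10}\log\frac1\varepsilon\to\infty$. Given $\phi_0\ge0$ on the negative axis with integral $o(1)$, start from

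$$F(s)=m_0+m_1e^{-s/\varepsilon}+\mathcal L\big(\tfrac14\mathbf 1_{[0,1]}\big)(s)+\mathcal L\phi_0(s).\tag{11}$$

The conditions $F(0)=F(1)=1$ give $m_0=\frac{5-e}4+o(1)$ and $m_1=\frac{e-2}4+o(1)$, both positive. These two terms are never changed. Hence $F\ge1/2$, and all our instances lie in $\mathcal C_1$. For $e^{-3\tau}\le s=o(1)$, the first three terms of (11) contribute $\frac18+o(1)$ to $F'$ and $O(1)$ to $F''$.

Let $R=1$, with nodes $z_1,\dots,z_n$, and suppose $n\le\tau^2/5$. Put $\sigma=e^{-3\tau}$ and

$$B(s)=\prod_{i=1}^n\frac{s-z_i}{s+z_i+2\sigma}.$$

For every $a>0$ we have $\int_0^\infty\log\frac{v+a}{|v-a|}\frac{dv}v=\pi^2/2$. Averaging over $\log(s+\sigma)$ therefore gives a point $s_0\in[e^{-3\tau},e^{-2\tau}]$ with $|B(s_0)|\ge e^{-2\tau}$.

Take $\phi_0(\ell)=De^{\sigma\ell}$ for $\ell\le0$. Then $F'(s_0)=\frac18+o(1)-D/(s_0+\sigma)^2$. By continuity, some $D\in[s_0^2/10,s_0^2]$ makes $s_0$ the minimizer.

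The rational function $B(s)/(s+2)^2$ vanishes at the nodes, and $|B|\le1$ for $\operatorname{Re}s\ge-\sigma$. Laplace inversion on the line $\operatorname{Re}s=-\sigma$ shows that it equals $\mathcal L\psi$ for a real $\psi$ on $(-\infty,0]$ with $|\psi(\ell)|\le e^{\sigma\ell}/2$.

Both $\phi_0\pm D\psi$ are therefore nonnegative. One of them lowers the minimum by at least $D|B(s_0)|/9\ge e^{-8\tau}/90>2\varepsilon$. Since the minima are at most $1$, the Chernoff information changes by at least as much. So $\Omega(\tau^2)$ queries are necessary. ∎

### D. Theorem 7: Several Rounds

Let $R\ge2$ and $\kappa=\lceil2R/3\rceil\ge2$. Fix an irrational $\alpha\in(0,2/\kappa)$, and suppose there are at most $n=\lceil\tau^\alpha\rceil$ nodes in total. We show that accuracy $\varepsilon$ is impossible for large $\tau$. Constants may depend on $R$ and $\alpha$. Note that $n/\tau$ and $n^\kappa/\tau^2$ are both polynomially small in $\tau$.

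**Step 1: centers for the first $\kappa$ rounds.** Put

$$\gamma=8^{-\kappa}/1000,\qquad s_0=e^{-5\tau/2},\qquad w_0=\tau/2,\qquad w_{t+1}=\frac{\gamma w_t}{2n+2}.$$

After round $t\le\kappa-1$, the interval $I_t=(a_t,b_t)=(s_te^{-w_t},s_te^{w_t})$ will be free of nodes. Initially $I_0=(e^{-3\tau},e^{-2\tau})$. On receiving round $t+1\le\kappa-1$, use the pigeonhole principle to choose such an interval $I_{t+1}\subset[s_t,s_te^{\gamma w_t}]$.

On receiving round $\kappa$, let $w=\min(w_{\kappa-1},1)$. Choose $s_\kappa$ in $E=[s_{\kappa-1},(1+\gamma w)s_{\kappa-1}]$ so that

$$\sum_i\frac1{|s_\kappa-z_i|}=O\Big(\frac{n\log n}{w\,s_\kappa}\Big),\tag{12}$$

where the sum runs over all nodes so far, including the new ones. To find such a point, delete the $|E|/(4n)$-neighborhoods of the nodes and average the sum over the rest of $E$.

We have $w_t\asymp\tau/n^t$, and $\alpha$ is irrational. So each $w_t$ is either polynomially large or polynomially small in $\tau$. Call a stage $t<\kappa$ *wide* or *narrow* accordingly, and call stage $\kappa$ narrow. Let $j\ge1$ be the first narrow stage. Then $s_t=(1+o(1))s_j$ for $t\ge j$. Put

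$$\Lambda=\frac{\tau}{10s_j},\qquad\Lambda_t=8^{-t}\Lambda,\qquad D_t=e^{-3\tau-(t+1)\tau/(4\kappa)},$$

and define

$$\phi_t(\ell)=\begin{cases}D_t\,\mathbf 1\{-2/a_t\le\ell\le-1/a_t\}&\text{if $t$ is wide},\\[1mm]\Lambda^{-2}e^{-s_t\ell}\,\mathbf 1\{|\ell+\Lambda|\le\Lambda_t\}&\text{if $t$ is narrow}.\end{cases}$$

The integral of $\phi_0$ is $o(1)$, as (11) requires.

**Step 2: hiding the components.** Before answering round $t+1\le\kappa$, add the function $\phi_{t+1}-\psi_--\psi_+$ given by Lemma 3 for $I_t$ and the old nodes. We check that $\psi_\pm$ change the existing components only by factors $1+o(1)$, so that $\nu$ stays positive.

*Suppose $t$ is wide.* Then $\phi_{t+1}$ is supported in $[-\tau/s_t,\,-e^{-\gamma w_t}/s_t]$, and

$$\sup\phi_{t+1}\le e^{-\tau/(4\kappa)}D_t .$$

When $t+1=j$, this inequality follows from $\sup\phi_j\le e^{-4\tau+\tau/8}$ and $D_t\ge e^{-13\tau/4}$.

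Take $K_-=[-2/a_t,-1/a_t]$ and $K_+=[0,1]$. Lemma 3 at $s=2a_t$ gives

$$|\psi_-|\le e^4(1+2n)^n\sup\phi_{t+1}=o(D_t),$$

because $n\log n=o(\tau)$. The point $s=b_t/2$ is at distance at least $e^{-3\tau}$ from the old nodes. At this point Lemma 3 gives

$$|\psi_+|\le\exp\big(O(n\tau)-\tfrac12e^{(1-\gamma)w_t}\big)=o(1).$$

*Suppose $t$ is narrow.* Let $\rho=s_tw_t/2$. No old node lies within $\rho$ of $s_t$, and $0\le s_{t+1}-s_t\le4\gamma\rho$. Take $K_\pm=-\Lambda\pm[\Lambda_t/2,\Lambda_t]$ and $s=s_t\pm\rho/2$. For $\ell\in K_\pm$ and $\ell'$ in the support of $\phi_{t+1}$,

$$\log\frac{\phi_{t+1}(\ell')e^{s\ell'}}{\phi_t(\ell)e^{s\ell}}=(s_{t+1}-s_t)|\ell'|-\frac\rho2|\ell-\ell'|\le8\gamma\rho\Lambda-\frac3{16}\rho\Lambda_t\le-\frac{\rho\Lambda_t}8 .$$

Since $t\le\kappa-1$, we have $\rho\Lambda_t/n\asymp\tau^2/n^{t+1}\to\infty$. Therefore

$$\frac{|\psi_\pm|}{\phi_t}\le e^{-\rho\Lambda_t/8}\Big(1+\frac{8n}{\rho\Lambda_t}\Big)^n=o(1).$$

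**Step 3: the functional after round $\kappa$.** Rescale by $G(x)=\Lambda F(s_\kappa+x/\Lambda)$. The component $\phi_\kappa$ contributes $\mathcal L\mathbf 1_K(x)$ to $G$, where $K=[-1-8^{-\kappa},-1+8^{-\kappa}]$. From now on we add to $G$ at most $R$ terms $\mathcal L\psi$, each with $|\psi|\le\mathbf 1_K/(2R)$. The density of this component then stays between $1/2$ and $3/2$.

For bounded $x$, the contributions to $G'$ are as follows.

- The first three terms of (11), with their corrections, give $\frac18+o(1)$.
- The wide components give $o(1)$, and likewise for $G''$, because $s_\kappa/a_t\ge e^{w_t}$.
- The narrow components give a negative amount. Its size is $O(e^{-x/2})$ for $x\ge0$, because $s_t\le s_\kappa$. Its size is $\Omega(e^{|x|/2})$ for $x\le0$, because of $\phi_\kappa$.

Hence there is a constant $X$ such that every $G$ we use has its minimizer $x^*$ in $[-X,X]$ and satisfies $G''=O(1)$ there.

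Let $\xi_i=\Lambda(z_i-s_\kappa)$ be the rescaled nodes so far. By (12),

$$\sum_i|\xi_i|^{-1}=O\big(\max(n/\tau,\ n^\kappa/\tau^2)\log n\big),$$

which is polynomially small. The function

$$W(x)=\prod_i\big(1-n^{-2}e^{2x(\log n)/\xi_i}\big)$$

vanishes at all these nodes, with multiplicity. It is the transform of a unit mass at $0$ plus a signed measure of total variation $o(1)$ supported in $[-o(1),o(1)]$. In particular, $W=1+o(1)$ on $[-X,X]$.

**Step 4: the remaining rounds.** Let

$$\omega(x)=\prod_\xi\frac{x-\xi}{1+|\xi|},$$

where the product runs over the $k\le n$ rescaled nodes answered after round $\kappa$. Initially $k=0$.

Apply Lemma 2 on the middle half of $K$, with or without the extra node $x^*$, and convolve with the measure of $W$. This gives functions supported in $K$ and bounded by $(A(k+2))^{k+2}$, for a constant $A$. Their transforms have the forms $W\omega\,\mathcal L\beta$ and $(x-x^*)W\omega\,\mathcal L\beta$, and $W\mathcal L\beta\asymp1$ on $[-X,X]$.

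After enlarging $A$, put

$$v=(A(k+2))^{-k-2}\,|\omega(x^*)| .$$

By adding an allowed multiple of the first transform, the adversary can lower $\min G$ by $v$. By adding an allowed multiple of the second, it can move $x^*$ to any point of some interval of length $v$. Initially $v\asymp1$.

On receiving a new round, move $x^*$ to a point of that interval at distance at least $v/(2n+2)$ from all nodes, and answer. The next value $v_+$ of $v$ then satisfies

$$\log(1/v_+)=O\big(n\log(1/v)+n\log n\big).$$

There are $R-\kappa\le\kappa/2$ such rounds. After the last one,

$$\log(1/v)=O(n^{\kappa/2}\log n)=o(\tau).$$

The adversary can therefore still lower $\min F$ by $v/\Lambda\ge e^{-3\tau-o(\tau)}>2\varepsilon$ without changing any answer, and the Chernoff information changes by at least as much. So at least $(\tau^\alpha-2)/r$ queries are necessary. Letting $\alpha$ increase to $2/\kappa$ completes the proof. ∎
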